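# Universal Physics-Informed Kernel Methods for Nonlinear Operators, with the Exact Range of Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed kernel methods (PIKS) fit a function in a reproducing kernel Hilbert space (RKHS) to $n$ observations of a target and $m$ observations of an operator applied to it. Bona-Pellissier, Meanti, Santacesaria and Rosasco proved that PIKS is consistent even for targets outside the RKHS. Their theorem requires a linear operator, bounded data, and a regularization parameter $\lambda\to0$ with $\log N/(\lambda^3N)\to0$, where $N=\min(n,m)$. We extend it to fully nonlinear operators with polynomial growth of any degree $p\ge1$ and to square-integrable data, and we determine the admissible regularization exactly. Almost sure consistency holds on all such problems if and only if $\lambda\to0$ and $\log n/(\lambda n)+\log m/(\lambda^pm)$ stays bounded. In particular, the exponent $3$ drops to $1$ for linear operators. Outside this range, the error of every global minimizer can tend to infinity, even without noise. The positive result rests on a comparison of empirical and population residuals, obtained from a multiscale perceptron argument.

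**Keywords:** physics-informed machine learning, kernel methods, nonlinear PDEs, universal consistency, sample compression

## 1 Introduction

When a target function obeys a physical law, the law can serve as a second source of data. The usual way to exploit it, popularized by physics-informed neural networks (Raissi et al., 2019), is to add the squared residual of the equation to the training loss. Minimizing this loss over an RKHS with a Tikhonov penalty gives the estimator that Bona-Pellissier et al. (2026) call PIKS. Their main theorem states that PIKS is *universally consistent*: with a rich enough kernel, it recovers both the target and its image under the operator, whether or not the target belongs to the RKHS.

That theorem has three restrictions. The operator must be linear, because the proof works with the closed form of the estimator. The data must be bounded. The regularization parameter must decay more slowly than $(\log N/N)^{1/3}$. Its authors list the extension to nonlinear equations as an open direction. For such equations the loss is not convex, and a minimizer can have a very large residual in a region that the sample has missed. This leads to the question studied here: exactly which regularization sequences guarantee consistency for every operator of a given growth, every universal kernel and every data distribution?

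Section 2 states the problem and reviews earlier work, and Section 3 defines the estimator. Section 4 gives the assumptions and main theorems, followed by applications to differential operators and by convergence rates. Proofs are in the appendices. Our contributions are the following.

1. We prove almost sure universal consistency for nonlinear operators of any degree $p$, under second moments only (Theorem 1). The result covers approximate minimizers and data-dependent regularization, and it contains the main theorem of Bona-Pellissier et al. (2026).
2. We prove that our condition on the regularization is necessary, including both logarithms, however the two sample sizes are related (Theorem 2).
3. We show that the risk converges to its infimum when no function explains both datasets (Theorem 3).
4. We verify the assumptions for Gaussian and Matérn kernels, deduce convergence to the solution of monotone semilinear boundary value problems, and give rates (Theorem 4).

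## 2 Physics-informed statistical learning with nonlinear constraints

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set and let $\mathcal F$ be a Banach space of functions on $\mathcal X$. Given linear operators $\mathcal L_1,\dots,\mathcal L_k$ on $\mathcal F$, for example partial derivatives, we consider

$$\mathcal Du(z)=F\big(z,\mathcal L_1u(z),\dots,\mathcal L_ku(z)\big),\tag{1}$$

where $F:\mathcal X\times\mathbb R^k\to\mathbb R$ is measurable, and continuous in its second argument. A target $u^*\in\mathcal F$ is observed through

$$Y=u^*(X)+\epsilon,\qquad W=\mathcal Du^*(Z)+\eta,\qquad X\sim\rho_X,\quad Z\sim\rho_Z.\tag{2}$$

The datasets $(x_i,y_i)_{i\le n}$ and $(z_j,w_j)_{j\le m}$ are initial segments of two i.i.d. sequences of copies of $(X,Y)$ and $(Z,W)$. The two sequences may depend on each other. The risk and the error of a function $u$ are

$$\mathcal R(u)=\mathbb E(u(X)-Y)^2+\mathbb E(\mathcal Du(Z)-W)^2,$$

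$$\mathcal E(u)=\|u-u^*\|^2_{L^2(\rho_X)}+\|\mathcal Du-\mathcal Du^*\|^2_{L^2(\rho_Z)}.$$

Limits in $(n,m)$ are taken as $N=\min(n,m)\to\infty$.

### 2.1 Solving nonlinear PDEs

Consider the problem $\mathcal Du=q$ in a domain $\Omega$, with $u=g$ on $\partial\Omega$. It fits (2) when $\rho_Z$ is carried by $\Omega$ and $\rho_X$ by $\partial\Omega$. Then $\mathcal E(u)$ is the sum of the squared interior and boundary residuals. It is meaningful even when the equation has several solutions. Passing from $\mathcal E$ to a distance from $u^*$ requires a stability estimate, as in Section 4.4.

### 2.2 Related settings

**Linear constraints.** The closest work is Bona-Pellissier et al. (2026), whose framework we adopt. Brogat-Motte et al. (2026) obtain faster rates for linear operators, with bounded outputs and a target in the RKHS. Doumèche et al. (2024) and Doumèche (2026) study how a continuous linear PDE penalty affects learning rates. The latter paper treats nonlinear equations only through minimax lower bounds.

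**Nonlinear constraints.** Kernel collocation for operators of the form (1) was developed by Chen et al. (2021), and analyzed further by Batlle et al. (2025) and Bacchetta et al. (2026). Their convergence theorems concern exact data and solutions in the RKHS. Baptista et al. (2025) reach rough solutions by changing to a weak form of the loss. Rastogi et al. (2020) and Rastogi (2020) prove rates for nonlinear inverse problems with random design, under source conditions and structural hypotheses on the forward map. Doumèche et al. (2025) prove risk consistency of ridge-regularized neural networks for polynomial operators.

**Convex losses.** Kernel regression with unbounded responses is treated by Christmann and Steinwart (2007) and Köhler (2024). For the square loss they obtain convergence in probability when $\lambda\to0$ and, respectively, $\lambda^4n\to\infty$ or $\lambda^3n\to\infty$. For ordinary ridge regression, leave-one-out arguments give bounds in expectation without logarithms (Zhang, 2003; Mourtada and Rosasco, 2022). All of these arguments use convexity.

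**Comparing empirical and population norms.** For linear classes, a comparison with one logarithm follows from matrix concentration, going back to Rudelson (1999). For smooth losses and general classes, Srebro et al. (2010) give a remainder with three logarithms. Our Proposition 2 has one logarithm for Lipschitz functions of Hilbert space features. Its proof uses the perceptron bound of Novikoff (1962) and the double sample of Vapnik and Chervonenkis (1971). At a single scale, the perceptron was used for covering numbers by Zhang (2002) and for compression by Graepel et al. (2005). What we add is that all scales can share one update budget.

**Counterexamples.** Hiding an error on an unobserved coordinate is a known device (Shalev-Shwartz et al., 2010). To force the *regularized* minimizer to do so, we use an elementary version of a phenomenon found by Friedgut et al. (2002): a Rademacher sum with nearly constant modulus has a large coefficient.

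## 3 The PIKS estimator

Let $\mathcal H\subseteq\mathcal F$ be a separable RKHS on $\mathcal X$ with kernel $K$ and norm $\|\cdot\|$.

**Assumption 1 (Bounded features).** For $u\in\mathcal H$, the functions $u$ and $\mathcal L_au$ are measurable. There is $\kappa>0$ such that $|u(x)|\le\kappa\|u\|$ and $|\mathcal L_au(x)|\le\kappa\|u\|$ for all $u\in\mathcal H$, $x\in\mathcal X$ and $a\le k$.

For $\lambda>0$, PIKS minimizes over $\mathcal H$ the objective $\widehat{\mathcal R}_\lambda(u)=\widehat{\mathcal R}(u)+\lambda\|u\|^2$, where

$$\widehat{\mathcal R}(u)=\frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac1m\sum_{j=1}^m(\mathcal Du(z_j)-w_j)^2.$$

A minimizer exists. Indeed, project $u$ on the span of the representers of the $n+km$ functionals $u(x_i)$ and $\mathcal L_au(z_j)$. This preserves $\widehat{\mathcal R}(u)$ and does not increase $\|u\|$, and on that span the objective is continuous and coercive. The minimizer need not be unique, and we do not require it to be found exactly.

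**Definition 1.** Given a sequence $(\lambda_{n,m})$, a family $(\widehat u_{n,m})$ in $\mathcal H$ consists of *approximate minimizers* if

$$\widehat{\mathcal R}_{\lambda_{n,m}}(\widehat u_{n,m})-\min_{\mathcal H}\widehat{\mathcal R}_{\lambda_{n,m}}\longrightarrow0.$$

## 4 Theoretical analysis

### 4.1 Functional assumptions

**Assumption 2 (Degree $p$).** We have $F(\cdot,0)\in L^2(\rho_Z)$. There are real numbers $p\ge1$ and $L>0$ such that, for all $z,\xi,\xi'$,

$$|F(z,\xi)-F(z,\xi')|\le L\,(1+|\xi|_\infty+|\xi'|_\infty)^{p-1}\,|\xi-\xi'|_\infty.$$

No differentiability, convexity or ellipticity is required. Linear operators have degree $1$.

**Assumption 3 (Universality).** The space $\mathcal H$ is dense in $\mathcal F$. The maps $u\mapsto u\in L^2(\rho_X)$ and $u\mapsto\mathcal Du\in L^2(\rho_Z)$ are well defined and continuous on $\mathcal F$.

We use this assumption only through its consequence $\inf_{\mathcal H}\mathcal E=0$.

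**Assumption 4 (Square-integrable noise).** We have $\mathbb E[\epsilon\mid X]=0$, $\mathbb E[\eta\mid Z]=0$ and $\mathbb E\epsilon^2+\mathbb E\eta^2<\infty$.

### 4.2 Main result

For a positive sequence $(\lambda_{n,m})$, set

$$\beta_{n,m}=\frac{\log n}{\lambda_{n,m}\,n}+\frac{\log m}{\lambda_{n,m}^{p}\,m},$$

and consider the condition

$$\lambda_{n,m}\to0,\qquad\limsup\beta_{n,m}<\infty.\tag{C}$$

**Theorem 1 (Universal consistency).** *Under Assumptions 1–4, the following holds with probability one. For every sequence $(\lambda_{n,m})$ satisfying (C) and every family of approximate minimizers,*

$$\|\widehat u_{n,m}-u^*\|_{L^2(\rho_X)}\to0,\qquad\|\mathcal D\widehat u_{n,m}-\mathcal Du^*\|_{L^2(\rho_Z)}\to0.$$

Theorem 1 of Bona-Pellissier et al. (2026) is the special case with $k=1$, $F(z,\xi)=\xi$, bounded data, exact minimizers and $\log N/(\lambda^3N)\to0$. For linear operators, (C) allows $\lambda$ to be any positive multiple of $\log N/N$. Since the exceptional event does not depend on the sequence, $\lambda_{n,m}$ may be selected from the data by any rule that respects (C).

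The idea of the proof is as follows. The penalty confines the estimator to a ball of radius $R=O(\lambda^{-1/2})$, on which residuals can be as large as $R^p$. We bound the population residual by the empirical one, uniformly on this ball, with a remainder of order $R^{2p}\log m/m$. We then show that $\lambda\|\widehat u\|^2\to0$. This makes the remainder vanish even when $\beta_{n,m}$ is merely bounded.

Condition (C) is already necessary for the following noiseless problem of degree $p$:

$$\begin{gathered}\mathcal X=[-1,1],\quad\mathcal F=L^{2p}(-1,1),\quad\mathcal Du=|u|^p,\quad u^*=\mathbf 1_{(0,1]},\\ \rho_X=\mathrm{Unif}[-1,0],\quad\rho_Z=\mathrm{Unif}[0,1],\quad\epsilon=\eta=0.\end{gathered}\tag{3}$$

**Theorem 2 (Necessity).** *Let $p\ge1$, and let $(\lambda_{n,m})$ be a deterministic positive sequence that violates (C). There are a continuous kernel, for which problem (3) satisfies Assumptions 1–4, and sample sizes $n_\ell,m_\ell\to\infty$ with the following property. Almost surely, for every choice of exact minimizers,*

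$$\liminf_{\ell\to\infty}\mathcal E(\widehat u_{n_\ell,m_\ell})>0.$$

*If $\lambda_{n,m}\to0$, then $\mathcal E(\widehat u_{n_\ell,m_\ell})\to\infty$.*

Thus a deterministic sequence makes PIKS consistent on all problems of degree $p$ **if and only if** it satisfies (C). The criterion is the same for almost sure convergence and for convergence in probability.

**Remark 1 (Scope of the lower bound).** Appendix C.3 gives two variants for sequences with $\lambda_{n,m}\to0$. The condition on $m$ is also necessary for the eikonal problem $|u'|^p=1$, $u(0)=0$. If approximate minimizers are allowed, the bound on $\beta_{n,m}$ is necessary even for a linear operator. We do not claim that the logarithms are needed for exact minimizers of linear problems, or that (C) is necessary for each individual kernel.

A physical model may be inexact, so that no target explains both datasets. A slightly stronger condition on $\lambda$ covers this case.

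**Theorem 3 (Arbitrary distributions).** *Suppose Assumptions 1 and 2 hold. Let $(X,Y)$ and $(Z,W)$ have any laws with $\mathbb EY^2+\mathbb EW^2<\infty$. Almost surely, whenever $\lambda_{n,m}\to0$ and $\beta_{n,m}\to0$, every family of approximate minimizers satisfies $\mathcal R(\widehat u_{n,m})\to\inf_{\mathcal H}\mathcal R$.*

### 4.3 Differential operators on Sobolev spaces

Let $\mathcal X=\overline\Omega$, with $\Omega$ a bounded Lipschitz domain, and let the $\mathcal L_a$ be the derivatives $\partial^\alpha$ with $|\alpha|\le s$, where $s\ge1$. A kernel on $\mathbb R^d$ is *$C_0^s$-universal* if its RKHS approximates every function in $C_0^s(\mathbb R^d)$ uniformly, together with all derivatives up to order $s$. The Gaussian kernel and the Matérn kernels of index $\nu>s$ are $C^{2s}$ and have this property (Simon-Gabriel and Schölkopf, 2018).

**Proposition 1.** *Let $F$ satisfy Assumption 2, and let $K$ be the restriction of a $C_0^s$-universal kernel of class $C^{2s}$. Suppose that $\rho_Z$ has a bounded density on $\Omega$, and that $\rho_X$ has a bounded density on $\Omega$ or on $\partial\Omega$. Then Assumptions 1 and 3 hold with $\mathcal F=W^{s,2p}(\Omega)$. If $\mathcal Du=\mathcal D_0u+f(u)$, with $\mathcal D_0$ linear with bounded coefficients, they also hold with $\mathcal F=H^s(\Omega)\cap L^{2p}(\Omega)$.*

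Theorem 1 therefore applies to the following operators, among others.

| Equation | Operator | Degree $p$ |
|---|---|---|
| Bellman | $\max_{b\le B}\mathcal D_bu$, each $\mathcal D_b$ linear with bounded coefficients | $1$ |
| sine-Gordon | $\partial_t^2u-\Delta u+\sin u$ | $1$ |
| Burgers | $\partial_tu+u\,\partial_xu-\partial_x^2u$ | $2$ |
| Allen–Cahn | $\partial_tu-\Delta u+u^3-u$ | $3$ |
| Monge–Ampère | $\det\nabla^2u$ | $d$ |

### 4.4 Data on the boundary

When the equation is stable, small residuals imply convergence to the solution inside the domain.

**Corollary 1.** *Let $\Omega$ be bounded and smooth. Let $\mathcal Du=-\Delta u+f(u)$ have degree $p$, with $f$ nondecreasing, and let $u^*\in H^2(\Omega)\cap L^{2p}(\Omega)$. Take $K$ as in Proposition 1 with $s=2$, and take $\rho_X$ and $\rho_Z$ uniform on $\partial\Omega$ and $\Omega$. Under Assumption 4 and (C), approximate minimizers converge almost surely to $u^*$ in $L^2(\Omega)$ and in $H^1_{\mathrm{loc}}(\Omega)$.*

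### 4.5 Convergence rates

Define the approximation error $\mathcal A(\lambda)=\inf_{u\in\mathcal H}\{\mathcal E(u)+\lambda\|u\|^2\}$. It tends to $0$ with $\lambda$ by Assumption 3.

**Theorem 4.** *Under Assumptions 1–4, let $\lambda=\lambda_{n,m}$ be deterministic and satisfy (C). Every measurable choice of exact minimizers satisfies*

$$\mathcal E(\widehat u_{n,m})=O_{\mathbb P}\Big(\mathcal A(\lambda)+\lambda+\frac{\mathbb E\epsilon^2}{\lambda n}+\frac{\mathbb E\eta^2}{\lambda^pm}\Big).$$

Suppose that $\mathcal A(\lambda)=O(\lambda^{2r})$ with $0<r\le1/2$. Then $\lambda=N^{-1/(2r+p)}$ gives $\mathcal E^{1/2}=O_{\mathbb P}(N^{-r/(2r+p)})$. Without noise, $\lambda=(\log N/N)^{1/p}$ gives the rate $(\log N/N)^{r/p}$.

For linear operators, the source condition of Bona-Pellissier et al. (2026) with exponent $r\le1/2$ implies this bound on $\mathcal A$ (Appendix B.5). Their rate $N^{-r/2}$ thus improves, in probability, to $N^{-r/(2r+1)}$ throughout the misspecified range $r<1/2$. This exponent is familiar from ordinary ridge regression (Zhang, 2003).

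## 5 Conclusions

Universal consistency of PIKS needs neither linearity nor bounded data. Over operators of degree $p$, it holds exactly under (C). Two questions remain. First, our theorems require the optimization gap to vanish, and we do not show that a local method achieves this. Second, the kernel in Theorem 2 is built for the given sequence, so the exact threshold for a fixed Gaussian or Matérn kernel is still open.

## Appendix A. Notation and reductions

We write $B_R$ for the closed ball of radius $R$ in $\mathcal H$, and we fix a countable dense set $\mathcal H_0\subset\mathcal H$. The averages of $f^2$ over the first and second datasets are $\|f\|_n^2$ and $\|f\|_m^2$. Constants $C$ depend only on $k,L,\kappa,p$. The suprema below involve continuous functions on balls or open sets, so they reduce to countable suprema.

Subtracting $F(z,0)$ from $F$ and $F(Z,0)$ from $W$ changes neither the objective, nor $\mathcal R$, nor $\mathcal E$. In Appendix B we therefore assume $F(z,0)=0$.

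By Assumption 1, $\mathcal L_au(z)=\kappa\langle u,\phi_a(z)\rangle$ for measurable maps $\phi_a:\mathcal X\to B_1$. Write $\phi(z)u=(\langle u,\phi_a(z)\rangle)_{a\le k}$. Let $\Pi$ clip each coordinate to $[-1,1]$, and put $G=L\kappa(1+2\kappa)^{p-1}$. For $R\ge1$, define

$$\Psi_R(z,\xi)=\frac{F(z,\kappa R\,\Pi\xi)}{GR^p}.$$

By Assumption 2, $\Psi_R$ is $1$-Lipschitz in $\xi$ for $|\cdot|_\infty$ and takes values in $[-1,1]$. Moreover,

$$\mathcal Du(z)=GR^p\,\Psi_R\big(z,\phi(z)u/R\big)\qquad(u\in B_R).\tag{4}$$

In particular, each $\mathcal Du$ with $u\in\mathcal H$ is bounded, and $\mathcal E$ and $\mathcal R$ are continuous on $\mathcal H$.

The identity is an operator of degree $1$. Hence every statement proved for $(\mathcal D,Z,W,\eta,m,p)$ also holds for $(\mathrm{Id},X,Y,\epsilon,n,1)$. We call this its *value version*.

## Appendix B. Theoretical analysis

### B.1 Comparing empirical and population norms

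**Proposition 2.** *Let $\omega_1,\dots,\omega_m$ be i.i.d. with law $P$ on a measurable space $S$, and let $P_m$ be their empirical measure. Let $\phi_1,\dots,\phi_k:S\to B_1$ be measurable. Let $\Psi:S\times\mathbb R^k\to[-1,1]$ be measurable, and $1$-Lipschitz for $|\cdot|_\infty$ in its second argument. Put $g_v(\omega)=\Psi(\omega,\phi(\omega)v)$. For $\gamma,\delta\in(0,1]$, with probability at least $1-\delta$,*

$$Pg_v^2\le(1+\gamma)^8\Big(P_mg_v^2+\frac{7\log(20km/\delta)}{\gamma^3m}\Big)\qquad\text{for all }v\in B_1.\tag{5}$$

Put $\theta=1+\gamma$, $s_\ell=\theta^{-\ell}$ and $c_\ell=s_\ell^2-s_{\ell+1}^2$ for $\ell\ge1$. The $c_\ell$ telescope, so

$$\theta^{-2}y^2\le\sum_{\ell\ge1}c_\ell\,\mathbf 1\{y>s_\ell\}\le y^2\qquad(0\le y\le1).\tag{6}$$

Let $E\subset B_1$ be finite, with $E=-E$. A *word of level $\ell$* is a string $\mathbf w=\mathbf e_1\#\cdots\mathbf e_\ell\#$, where $\#$ is a separator and each $\mathbf e_j$ is a possibly empty string of elements of $E$. Its length $|\mathbf w|$ includes the separators. It encodes the vector

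$$[\mathbf w]=\sum_{j\le\ell}\gamma s_j\sum_{e\in\mathbf e_j}e,$$

where letters are counted with multiplicity.

**Lemma 1.** *For every $v\in B_1$ there are words $\mathbf w_\ell$ of level $\ell$, for $\ell\ge1$, such that*

$$\max_{e\in E}|\langle v-[\mathbf w_\ell],e\rangle|\le\gamma s_\ell,\qquad\sum_{\ell\ge1}c_\ell|\mathbf w_\ell|\le\frac2{\gamma^2}.$$

*Proof.* Start from the empty string and the remainder $v'=v$. At stage $\ell$, put $t=\gamma s_\ell$. While some $e\in E$ has $\langle v',e\rangle>t$, append $e$ and replace $v'$ by $v'-te$. Each such step lowers $\|v'\|^2$ by at least $t^2$, so the stage ends. Then append $\#$ and call the current string $\mathbf w_\ell$. The first claim holds by construction.

If stage $\ell$ takes $n_\ell$ steps, then $\sum_\ell n_\ell\gamma^2s_\ell^2\le\|v\|^2\le1$. Since $|\mathbf w_\ell|=\sum_{j\le\ell}(n_j+1)$,

$$\sum_\ell c_\ell|\mathbf w_\ell|=\sum_j(n_j+1)s_j^2\le\frac1{\gamma^2}+\frac1{\theta^2-1}\le\frac2{\gamma^2}.\qquad\square$$

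*Proof of Proposition 2.* Put $\Lambda=\log(20km/\delta)$. Draw a second, independent sample $\omega_{m+1},\dots,\omega_{2m}$, with empirical measure $P_m'$.

*Step 1: random halves.* Condition on all $2m$ points. Form a set $I$ by choosing one index from each pair $\{i,m+i\}$, uniformly and independently, and let $I'$ be its complement.

Fix $A\subseteq\{1,\dots,2m\}$ and put $\alpha=\gamma/3$. The expectation of $\exp\big(\alpha(|A\cap I'|-\theta|A\cap I|)\big)$ is a product over pairs. A pair with zero or two elements in $A$ contributes at most $1$. A pair with one element in $A$ contributes

$$\frac{e^\alpha+e^{-\theta\alpha}}2=e^{-\gamma\alpha/2}\cosh\frac{(2+\gamma)\alpha}2\le\exp\Big(-\frac{\gamma\alpha}2+\frac{9\alpha^2}8\Big)\le1.$$

By Markov's inequality, $|A\cap I'|\le\theta|A\cap I|+3x/\gamma$ with probability at least $1-e^{-x}$.

*Step 2: a union bound over words.* Let $E=\{\pm\phi_a(\omega_i):a\le k,\ i\le2m\}$. To a word of level $\ell$, attach the set

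$$A(\mathbf w)=\{i\le2m:|g_{[\mathbf w]}(\omega_i)|>\theta s_\ell\}.$$

These sets do not depend on $I$, and there are at most $(5km)^j$ words of length $j$. Apply Step 1 with $x=\Lambda|\mathbf w|$. Except with probability $\sum_{j\ge1}(\delta/4)^j\le\delta/2$, all words satisfy

$$|A(\mathbf w)\cap I'|\le\theta|A(\mathbf w)\cap I|+3\Lambda|\mathbf w|/\gamma.\tag{7}$$

*Step 3: summing over levels.* Given $v\in B_1$, take the words of Lemma 1. Then $|g_v-g_{[\mathbf w_\ell]}|\le\gamma s_\ell$ at all $2m$ points. As $\theta^2-\gamma\ge\theta$ and $\theta-\gamma=1$,

$$\{i:|g_v(\omega_i)|>\theta^2s_\ell\}\subseteq A(\mathbf w_\ell)\subseteq\{i:|g_v(\omega_i)|>s_\ell\}.$$

Multiply (7) for $\mathbf w_\ell$ by $c_\ell$ and sum over $\ell$. By (6) and Lemma 1,

$$\theta^{-6}\sum_{i\in I'}g_v(\omega_i)^2\le\theta\sum_{i\in I}g_v(\omega_i)^2+\frac{6\Lambda}{\gamma^3}.$$

The law of the double sample is invariant under swaps within pairs. Hence, with probability at least $1-\delta/2$,

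$$P_m'g_v^2\le\theta^7\Big(P_mg_v^2+\frac{6\Lambda}{\gamma^3m}\Big)\qquad\text{for all }v\in B_1.\tag{8}$$

*Step 4: removing the second sample.* For fixed $v$, the variance of $P_m'g_v^2$ is at most $Pg_v^2/m$. By Chebyshev's inequality, with probability at least $1/2$,

$$P_m'g_v^2\ge Pg_v^2-\sqrt{2Pg_v^2/m}\ge\frac{Pg_v^2}\theta-\frac\theta{2\gamma m}.\tag{9}$$

Together, (8) and (9) imply the inequality in (5) for this $v$. If (5) fails, choose the first violating $v$ in a fixed countable dense subset of $B_1$. This choice depends only on the first sample, so (8) fails with conditional probability at least $1/2$. Therefore (5) fails with probability at most $\delta$. $\square$

**Corollary 2.** *Let $b$ be a bounded measurable function of $(Z,W)$, and let $\gamma\in(0,1]$.*

*(i) If $m\ge2$, $R\ge1$ and $|b|\le GR^p$, then with probability at least $1-m^{-3}$, all $u\in B_R$ satisfy*

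$$\|\mathcal Du-b\|_{L^2}^2\le(1+\gamma)^8\|\mathcal Du-b\|_m^2+\frac{CR^{2p}\log m}{\gamma^3m}.\tag{10}$$

*(ii) There is a constant $R_b$ such that, almost surely, for all large $m$ and all $u\in B_m$, (10) holds with $R=R_b+\|u\|$.*

*Proof.* For (i), use (4) and apply Proposition 2 to $\Psi=\frac12\big(\Psi_R-b/(GR^p)\big)$. For (ii), let $R_b\ge1$ be an integer with $|b|\le GR_b^p$. By the Borel–Cantelli lemma, almost surely, for all large $m$, the conclusion of (i) holds for every integer $R\in[R_b,m]$. Use $R=\max(R_b,\lceil\|u\|\rceil)\le R_b+\|u\|$. $\square$

### B.2 The noise term

Write $\mathbf z=(z_1,\dots,z_m)$.

**Lemma 2.** *Let $\zeta$ be a square-integrable function of $(Z,W)$ with $\mathbb E[\zeta\mid Z]=0$, and put $\zeta_j=\zeta(z_j,w_j)$. For $R\ge1$,*

$$\mathbb E\Big[\sup_{u\in B_R}\frac1m\sum_j\zeta_j\mathcal Du(z_j)\,\Big|\,\mathbf z\Big]\le\frac{\sqrt{8k}\,GR^p}{\sqrt m}\,\mathbb E\big[\|\zeta\|_m^2\,\big|\,\mathbf z\big]^{1/2}.$$

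*Proof.* Given $\mathbf z$, the $\zeta_j$ are independent and centered. Symmetrization inserts independent signs at the cost of a factor $2$. By (4) and Proposition 3 in Appendix E, the left side is then at most

$$\frac{2\sqrt2\,GR^p}m\,\mathbb E\Big[\Big\|\sum_{j,a}\sigma_{ja}\zeta_j\phi_a(z_j)\Big\|\,\Big|\,\mathbf z\Big],$$

where the $\sigma_{ja}$ are independent signs. Averaged over these signs, the squared norm is at most $k\sum_j\zeta_j^2$. Jensen's inequality finishes the proof. $\square$

**Lemma 3.** *For $M\ge1$, let $U_m=\{u\in\mathcal H:\|u\|^{2p}<Mm/\log m,\ \|\mathcal Du\|_m<M\}$. Almost surely,*

$$\sup_{u\in U_m}\frac1m\sum_j\eta_j\mathcal Du(z_j)\longrightarrow0.$$

*Proof.* For $t\in\mathbb R^m$, put $\Gamma(t)=\sup_{u\in U_m}\frac1m\sum_jt_j\mathcal Du(z_j)$. Given $\mathbf z$, this function is convex and $M/\sqrt m$-Lipschitz. It is nonnegative because $0\in U_m$.

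Fix $B>0$ and let $\zeta=\eta\mathbf 1_{|\eta|\le B}-\mathbb E[\eta\mathbf 1_{|\eta|\le B}\mid Z]$. Then $|\zeta|\le2B$ and $\mathbb E(\eta-\zeta)^2\le\mathbb E[\eta^2\mathbf 1_{|\eta|>B}]$. Lemma 2 gives

$$\mathbb E[\Gamma(\zeta_1,\dots,\zeta_m)\mid\mathbf z]\le CB\sqrt{M/\log m}.$$

By Proposition 4 in Appendix E, $\Gamma(\zeta_1,\dots,\zeta_m)$ exceeds its conditional mean by more than $x$ with probability at most $\exp(-mx^2/(32B^2M^2))$. It therefore tends to $0$ almost surely.

The Lipschitz property gives $\Gamma(\eta_1,\dots,\eta_m)\le\Gamma(\zeta_1,\dots,\zeta_m)+M\|\eta-\zeta\|_m$. By the strong law of large numbers,

$$\limsup_m\Gamma(\eta_1,\dots,\eta_m)\le M\,\mathbb E[\eta^2\mathbf 1_{|\eta|>B}]^{1/2}.$$

Let $B\to\infty$ through the integers. $\square$

### B.3 Proof of Theorem 1

Define

$$\widehat{\mathcal E}(u)=\|u-u^*\|_n^2+\|\mathcal Du-\mathcal Du^*\|_m^2,\qquad\mathcal N(u)=\frac1n\sum_i\epsilon_iu(x_i)+\frac1m\sum_j\eta_j\mathcal Du(z_j).$$

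Then $\widehat{\mathcal R}(u)$ equals $\widehat{\mathcal E}(u)-2\mathcal N(u)$ plus a term that does not depend on $u$. We work on the event of probability one on which the following statements hold, with their value versions:

- $\widehat{\mathcal R}(0)\to\mathcal R(0)$, and for each $v\in\mathcal H_0$, $\widehat{\mathcal E}(v)\to\mathcal E(v)$ and $\mathcal N(v)\to0$;
- the conclusion of Lemma 3, for every integer $M$;
- the conclusion of Corollary 2(ii), for $\gamma=1$ and every $b=\mathcal Dv$ with $v\in\mathcal H_0$.

This event does not involve $(\lambda_{n,m})$. Take a sequence satisfying (C) and a family of approximate minimizers, and drop the indices.

*Step 1: a priori bounds.* Put $C_0=\mathcal R(0)+1$. Comparison with $u=0$ shows that $\widehat{\mathcal R}_\lambda(\widehat u)\le C_0$ for large $N$. Hence $\|\widehat u\|_n$ and $\|\mathcal D\widehat u\|_m$ are at most $2\sqrt{C_0}$, and $\lambda\|\widehat u\|^2\le C_0$. The last bound gives

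$$\|\widehat u\|^2\le\frac{C_0\beta\,n}{\log n},\qquad\|\widehat u\|^{2p}\le\frac{C_0^p\beta\,m}{\log m}.\tag{11}$$

Since $\beta$ is eventually bounded, Lemma 3 and its value version apply with a fixed $M$. They give $\limsup\mathcal N(\widehat u)\le0$. Also, $\|\widehat u\|\le N$ for large $N$.

*Step 2: the empirical error and the penalty vanish.* For $v\in\mathcal H_0$, approximate minimality gives

$$\widehat{\mathcal E}(\widehat u)+\lambda\|\widehat u\|^2\le\widehat{\mathcal E}(v)+\lambda\|v\|^2+2\mathcal N(\widehat u)-2\mathcal N(v)+o(1).\tag{12}$$

The upper limit of the right side is at most $\mathcal E(v)$. As $\inf_{\mathcal H_0}\mathcal E=0$, we obtain $\widehat{\mathcal E}(\widehat u)\to0$ and $\lambda\|\widehat u\|^2\to0$.

*Step 3: the population error.* Fix $v\in\mathcal H_0$. Corollary 2(ii), with $b=\mathcal Dv$, gives for large $N$

$$\|\mathcal D\widehat u-\mathcal Dv\|^2_{L^2(\rho_Z)}\le256\,\|\mathcal D\widehat u-\mathcal Dv\|_m^2+C\beta\big(\sqrt\lambda\,R_b+\sqrt\lambda\,\|\widehat u\|\big)^{2p}.$$

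The last term tends to $0$ by Step 2. Moreover,

$$\|\mathcal D\widehat u-\mathcal Dv\|_m\le\widehat{\mathcal E}(\widehat u)^{1/2}+\widehat{\mathcal E}(v)^{1/2}\longrightarrow\mathcal E(v)^{1/2}.$$

Thus $\limsup\|\mathcal D\widehat u-\mathcal Du^*\|_{L^2(\rho_Z)}\le17\,\mathcal E(v)^{1/2}$, which can be made arbitrarily small. The value version gives $\|\widehat u-u^*\|_{L^2(\rho_X)}\to0$. $\square$

### B.4 Proof of Theorem 3

Almost surely, $\widehat{\mathcal R}(v)\to\mathcal R(v)$ for all $v\in\mathcal H_0\cup\{0\}$. Comparison with these functions gives $\limsup\widehat{\mathcal R}(\widehat u)\le\inf_{\mathcal H}\mathcal R$. It also gives $\lambda\|\widehat u\|^2\le C_0$, and hence (11), for large $N$.

For an integer $B$, let $\mathcal R^B$ and $\widehat{\mathcal R}^B$ be the risks with responses $Y\mathbf 1_{|Y|\le B}$ and $W\mathbf 1_{|W|\le B}$. Apply Corollary 2(ii) and its value version to these responses, with rational $\gamma$. The remainders vanish because $\beta\to0$, so

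$$\mathcal R^B(\widehat u)\le(1+\gamma)^8\,\widehat{\mathcal R}^B(\widehat u)+o(1).$$

Put $\tau_B^2=\mathbb E[Y^2\mathbf 1_{|Y|>B}]+\mathbb E[W^2\mathbf 1_{|W|>B}]$. The triangle inequality, applied to population and empirical norms, and the strong law give

$$\limsup\mathcal R(\widehat u)^{1/2}\le\tau_B+(1+\gamma)^4\Big(\big(\inf_{\mathcal H}\mathcal R\big)^{1/2}+\tau_B\Big).$$

Let $B\to\infty$ and $\gamma\to0$. Only countably many null events were excluded, and none depends on $(\lambda_{n,m})$. $\square$

### B.5 Proof of Theorem 4

Let $e$ be the expression inside $O_{\mathbb P}$. It tends to $0$ by (C). Since $e>\mathcal A(\lambda)$, there is a deterministic $v$ with $\mathcal E(v)+\lambda\|v\|^2\le e$. For $e\le t\le2$, put

$$\Delta(t)=\sup_{\lambda\|u\|^2\le t}\mathcal N(u)-\mathcal N(v)\ge0.$$

We have $\mathbb E\mathcal N(v)=0$ and $t^p\le2^{p-1}t$. Lemma 2 and its value version, with $R=\sqrt{t/\lambda}\ge1$, therefore give $\mathbb E\Delta(t)\le C\sqrt{te}$.

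Fix $A\ge1$ and put $t_j=2^jAe$ for $j\ge0$. By Markov's inequality and a geometric sum, the following bounds hold except with probability $4/A+C/\sqrt A$:

$$\widehat{\mathcal E}(v)+\lambda\|v\|^2\le Ae/4,\qquad\Delta(t_j)\le t_j/8\quad\text{whenever }t_j\le2.$$

Put $T=\widehat{\mathcal E}(\widehat u)+\lambda\|\widehat u\|^2$. By Step 2 of Appendix B.3, $T\le1$ with probability tending to one. Suppose all these bounds hold and $T>Ae$. Then $t_j/2<T\le t_j\le2$ for some $j\ge1$. For exact minimizers, (12) holds without the $o(1)$ term and gives $T\le t_j/8+t_j/4$, a contradiction. Hence $T\le Ae$.

Now apply Corollary 2(i) and its value version with $\gamma=1$, $R=\sqrt{Ae/\lambda}$ and $b=\mathcal Dv$. Once $Ae\le1$, they give $\mathcal E(\widehat u)\le C(1+\beta)Ae$. The total failure probability is at most $4/A+C/\sqrt A+o(1)$. $\square$

For linear $\mathcal D$, let $\mathsf A u=(u,\mathcal Du)$ map $\mathcal H$ into $L^2(\rho_X)\times L^2(\rho_Z)$, and put $\mathsf L=\mathsf A\mathsf A^*$. The source condition mentioned in Section 4.5 reads $(u^*,\mathcal Du^*)=\mathsf L^rg$. For $r\le1/2$, the spectral theorem gives

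$$\mathcal A(\lambda)=\lambda\big\langle(\mathsf L+\lambda)^{-1}\mathsf L^{2r}g,g\big\rangle\le\lambda^{2r}\|g\|_{L^2}^2.$$

## Appendix C. Necessity of the regularization condition

Problem (3) satisfies Assumptions 2 and 4, and $u\mapsto|u|^p$ is continuous from $L^{2p}$ to $L^2$. Assumptions 1 and 3 therefore hold for every continuous kernel whose RKHS is dense in $L^{2p}(-1,1)$.

### C.1 Reduction and construction of the kernel

Suppose first that $\lambda_{n,m}\not\to0$. Then $\lambda\ge c$ along some sequence with $N\to\infty$, where $0<c\le1$. Take $\mathcal H=\{u\in H^1(-1,1):u(0)=0\}$, with norm $\|u'\|_{L^2}$. Since $\widehat{\mathcal R}_\lambda(0)=1$ almost surely, every minimizer along this sequence satisfies $|\widehat u(z)|^2\le z/c$ for $z>0$. Thus $|\widehat u|\le1/2$ on $(0,c/4)$, and $\mathcal E(\widehat u)\ge c/16$. This proves Theorem 2 in this case.

From now on, $\lambda_{n,m}\to0$ and $\limsup\beta_{n,m}=\infty$. There are two cases.

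- *Case Z:* $\limsup\log m/(\lambda^pm)=\infty$. Put $(M,\bar p)=(m,p)$.
- *Case X:* that upper limit is finite, and $\limsup\log n/(\lambda n)=\infty$. Put $(M,\bar p)=(n,1)$.

In either case, fix a sequence of pairs $(n,m)$ with $N\to\infty$ along which

$$\frac{\log M}{\lambda^{\bar p}M}\to\infty.\tag{13}$$

Eventually $m\ge M/\log M$. This is trivial in Case Z. In Case X, we eventually have $m\ge\lambda^{-p}\ge\lambda^{-1}\ge n/\log n$.

We build one block of the kernel for each $\ell\ge1$. Put

$$\mu=2^{-\ell},\qquad I=(\mu,2\mu),\qquad O_\ell=I\cup(-I),\qquad\varepsilon=\mu/30.$$

For a pair $(n,m)$ in our sequence, put

$$\alpha=\frac1{4p},\qquad D=\lceil M^\alpha\rceil,\qquad h=\frac{\alpha\log M}{2M},\qquad H=\frac\mu{\sqrt\lambda}.$$

By (13), eventually $H^2\ge\mu^2(M/\log M)^{1/p}$. So, for fixed $\ell$, along the sequence,

$$Dh\to0,\qquad\frac{D\log D}m\to0,\qquad\frac D{H^2}\to0,\qquad hH^{2\bar p}\to\infty.\tag{14}$$

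Far enough along the sequence, we can choose the following objects.

- Let $r_1,\dots,r_D$ be the Rademacher functions of $I$, extended by zero. Under the uniform law on $I$ they are independent signs.
- Let $\chi:\mathcal X\to[0,1]$ be continuous, zero outside $I$ and at all jumps of the $r_j$, and equal to $1$ on $I$ except on a set of measure at most $m^{-2}$.
- Let $T_1,\dots,T_D$ be disjoint open intervals of length $h$, contained in $I$ in Case Z and in $-I$ in Case X.
- Let $b_j:\mathcal X\to[0,1]$ be continuous, zero outside $T_j$, and equal to $1$ on the middle half of $T_j$.

Define $f_j=\chi r_j+Hb_j$. Each $f_j$ consists of a sign pattern and a narrow spike. For $a\in\mathbb R^D$, put $S_a=\sum_ja_jr_j$ and

$$Q(a)=\frac1m\sum_{i=1}^m\mathbf 1_I(z_i)\big(1+\cos(\pi S_a(z_i))\big).$$

By independence of the signs,

$$\mathbb EQ(a)=\mu\Big(1+\prod_j\cos(\pi a_j)\Big)\ge30\varepsilon\qquad\text{if }|a|_\infty\le\tfrac12.\tag{15}$$

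**Lemma 4.** *For fixed $\ell$, the following hold with probability tending to one along the sequence.*

*(a) Some $T_j$ contains no sample point.*

*(b) We have $\chi(z_i)=1$ whenever $z_i\in I$, and at most $\varepsilon m$ of the $z_i$ lie in $\bigcup_jT_j$.*

*(c) We have $|Q(a)-\mathbb EQ(a)|\le\varepsilon$ for all $a$ with $|a|_\infty\le1/2$.*

*Proof.* The number of empty intervals has mean $D(1-h)^M\sim M^{\alpha/2}\to\infty$. Its variance is at most its mean, because $(1-2h)^M\le(1-h)^{2M}$. Chebyshev's inequality gives (a).

Statement (b) fails with probability at most $1/m+Dh/\varepsilon$.

For (c), both $Q$ and $\mathbb EQ$ are $\pi D$-Lipschitz for $|\cdot|_\infty$. The cube has an $\varepsilon/(4\pi D)$-net with $\exp(O(D\log D))$ points. By Hoeffding's inequality, the deviation at each net point exceeds $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/8}$. A union bound and (14) finish the proof. $\square$

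Choose $(n_\ell,m_\ell)$ so far along the sequence that (a)–(c) hold with probability at least $1-2^{-\ell}$ and

$$N\ge\ell,\qquad\lambda\le1,\qquad H/4\ge\sqrt D+2,\qquad\tfrac h2(H/4)^{2\bar p}\ge\ell.\tag{16}$$

Let $K_\ell^0$ be the reproducing kernel of $H_0^1(O_\ell)$ for the norm $\|v'\|_{L^2}$, extended by zero. It is continuous, and $K_\ell^0(x,x)\le\mu$. With the parameters of the pair $(n_\ell,m_\ell)$, define

$$K_\ell(x,x')=\frac\lambda\varepsilon\sum_{j=1}^Df_j(x)f_j(x')+\lambda K_\ell^0(x,x').$$

By the rule for sums of kernels (Aronszajn, 1950), its RKHS $\mathcal H_\ell$ has norm given by

$$\lambda\|u\|_{\mathcal H_\ell}^2=\min\Big\{\varepsilon|a|_2^2+\|v'\|_{L^2}^2:\ u=\sum_ja_jf_j+v,\ v\in H_0^1(O_\ell)\Big\}.\tag{17}$$

Since $\sum_jf_j^2\le2D+2H^2\le4H^2$, we have $K_\ell(x,x)\le121\cdot2^{-\ell}$. Hence $K=\sum_\ell K_\ell$ converges uniformly and is continuous. The sets $O_\ell$ are disjoint, so the RKHS $\mathcal H$ of $K$ is the orthogonal sum of the $\mathcal H_\ell$. It contains $C_c^\infty(\bigcup_\ell O_\ell)$ and is therefore dense in $L^{2p}(-1,1)$.

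### C.2 Proof of Theorem 2

Fix $\ell$, suppose that (a)–(c) hold at $(n_\ell,m_\ell)$, and let $\widehat u$ be any minimizer. Its component $u\in\mathcal H_\ell$ enters the objective only through

$$J(u)=\frac1n\sum_{x_i\in-I}u(x_i)^2+\frac1m\sum_{z_i\in I}(|u(z_i)|^p-1)^2+\lambda\|u\|_{\mathcal H_\ell}^2.$$

Hence $u$ minimizes $J$. If $T_j$ is the empty interval from (a), then by (b) the function $f_j$ fits all data in $O_\ell$ exactly. Therefore $J(u)\le J(f_j)\le\varepsilon$. By (17), we can write

$$u=\sum_ja_jf_j+v,\qquad|a|_2\le1,\qquad\|v\|_\infty^2\le\|v'\|_{L^2}^2\le\varepsilon.$$

We claim that $|a|_\infty>1/2$. At a sample point $z_i\in I\setminus\bigcup_jT_j$ we have $u=S_a+v$. There,

$$1+\cos(\pi S_a)\le\frac{\pi^2}2(|S_a|-1)^2\le\pi^2\big((|u|-1)^2+v^2\big)\le10\big((|u|^p-1)^2+\varepsilon\big).$$

At most $\varepsilon m$ other sample points lie in $I$, and each contributes at most $2/m$ to $Q(a)$. Thus $Q(a)\le10J(u)+10\varepsilon+2\varepsilon\le22\varepsilon$. If $|a|_\infty\le1/2$, then (15) and (c) would give $Q(a)\ge29\varepsilon$. This proves the claim.

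Choose $j$ with $|a_j|>1/2$. On the middle half of $T_j$,

$$|\widehat u|\ge H/2-\sqrt D-1\ge H/4+1.$$

On this interval, $|\widehat u-u^*|\ge H/4$ in Case X, and $|\mathcal D\widehat u-\mathcal Du^*|\ge(H/4)^p$ in Case Z. By (16), $\mathcal E(\widehat u)\ge\ell$. By the Borel–Cantelli lemma, this holds almost surely for all large $\ell$. $\square$

### C.3 Two variants

*The eikonal equation.* In Case Z, $\mathcal H$ is the orthogonal sum of its subspaces $\mathcal H_-$ and $\mathcal H_+$ supported in $[-1,0]$ and $[0,1]$, and all minimizers lie in $\mathcal H_+$. On $[0,1]$, consider the RKHS $\{U\in C^1:U'\in\mathcal H_+\}$ with squared norm $U(0)^2+\|U'\|^2$. It has bounded value and derivative features, and it is dense in $W^{1,2p}(0,1)$.

Take $\mathcal DU=|U'|^p$, $U^*(x)=x$, $\rho_X=\delta_0$, uniform $\rho_Z$ and no noise. The minimizers of this problem are exactly the primitives, vanishing at $0$, of the minimizers above. Their errors therefore diverge as well.

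*Approximate minimizers of a linear problem.* Let $p=1$ and keep the kernel and sampling laws, but take $\mathcal D=\mathrm{Id}$ and $u^*=0$. If $T_j$ is empty, then by (c),

$$\widehat{\mathcal R}_\lambda(f_j)\le Q(0)/2+\varepsilon\le2^{1-\ell},\qquad\text{while}\qquad\mathcal E(f_j)\ge\tfrac h2(H-1)^2\ge\ell.$$

Use these functions at the pairs $(n_\ell,m_\ell)$, which we may take to be distinct, and use $0$ elsewhere. This gives an inconsistent family of approximate minimizers.

## Appendix D. Sobolev setting

*Proof of Proposition 1.* We follow the density argument of Bona-Pellissier et al. (2026). The RKHS of a $C^{2s}$ kernel embeds continuously in $C^s(\overline\Omega)$ (Zhou, 2008, Theorem 1). This gives Assumption 1.

The extension operator of Stein (1970, Chapter VI, Theorem 5) is bounded from $W^{j,q}(\Omega)$ to $W^{j,q}(\mathbb R^d)$ simultaneously for all integers $j\ge0$ and all $q\in[1,\infty]$. After cutoff and mollification, restrictions of $C_c^\infty(\mathbb R^d)$ are dense in either choice of $\mathcal F$. By $C_0^s$-universality, these restrictions are limits in $C^s(\overline\Omega)$ of elements of $\mathcal H$. Thus $\mathcal H$ is dense in $\mathcal F$.

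The map into $L^2(\rho_X)$ is continuous by the density bound, combined with the trace theorem in the boundary case. Write $Ju=(\partial^\alpha u)_{|\alpha|\le s}$. Hölder's inequality gives

$$\|\mathcal Du-\mathcal Dv\|_{L^2(\Omega)}\le L\,\big\|1+|Ju|_\infty+|Jv|_\infty\big\|_{L^{2p}}^{p-1}\,\big\||Ju-Jv|_\infty\big\|_{L^{2p}},$$

so $\mathcal D$ is continuous on $W^{s,2p}(\Omega)$. In the semilinear case, apply this estimate to $f(u)$ alone, and use that $\mathcal D_0:H^s\to L^2$ is bounded. $\square$

*Proof of Corollary 1.* Let $\psi$ solve $-\Delta\psi=1$ in $\Omega$ with $\psi=0$ on $\partial\Omega$. It is smooth on $\overline\Omega$ and positive in $\Omega$. Put $v=\widehat u-u^*\in H^2(\Omega)$ and $e=\mathcal D\widehat u-\mathcal Du^*$. Since $f$ is nondecreasing, $ve\ge-v\Delta v$. Two integrations by parts give

$$\int_\Omega\psi ve\ge\int_\Omega\psi|\nabla v|^2+\frac12\int_\Omega v^2+\frac12\int_{\partial\Omega}v^2\,\partial_{\mathbf n}\psi.$$

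By Young's inequality,

$$\int_\Omega\psi|\nabla v|^2+\frac14\|v\|_{L^2(\Omega)}^2\le\|\psi\|_\infty^2\|e\|_{L^2(\Omega)}^2+\frac12\|\nabla\psi\|_\infty\|v\|_{L^2(\partial\Omega)}^2.$$

The right side tends to $0$ almost surely, by Proposition 1 and Theorem 1. Finally, $\psi$ is bounded below by a positive constant on each compact subset of $\Omega$. $\square$

## Appendix E. Useful results

**Proposition 3 (Vector contraction; Maurer, 2016).** *Let $V$ be countable. Let $\psi_j:V\to\mathbb R$ and $\varphi_j:V\to\mathbb R^k$, for $j\le m$, satisfy $|\psi_j(v)-\psi_j(v')|\le|\varphi_j(v)-\varphi_j(v')|_2$. For independent uniform signs $\sigma_j$ and $\sigma_{ja}$,*

$$\mathbb E\sup_v\sum_j\sigma_j\psi_j(v)\le\sqrt2\,\mathbb E\sup_v\sum_{j,a}\sigma_{ja}\varphi_j(v)_a.$$

**Proposition 4 (Convex concentration; Boucheron et al., 2013, Theorem 6.10).** *Let $\xi$ have independent coordinates in $[0,1]$. Let $f:[0,1]^m\to\mathbb R$ be convex and $1$-Lipschitz for the Euclidean norm. Then $\mathbb P(f(\xi)>\mathbb Ef(\xi)+t)\le e^{-t^2/2}$ for all $t>0$.*
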